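# COUNTING THE PEAKS OF NONNEGATIVE SMOOTHED SOLUTIONS OF FIRST KIND INTEGRAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the nonnegative, $L^2$-smoothed solution of a first kind integral equation can have more peaks than the source has components. (A maximum at the right end of the domain is not counted as a peak.) For exact Laplace or Stieltjes data from $s$ positive point masses it cannot, whatever the amount of smoothing. Now take the Laplace kernel, with both variables in fixed compact intervals and the sampling points bounded away from zero, and let the $N$ data carry Gaussian white noise. The probability that the discrepancy rule returns an estimate with more than $s$ peaks is then $O((s+1)/\sqrt N)$, uniformly in the locations, the masses and the noise level. The order in $N$ is sharp. The proof rests on a bound for the angles between spaces of exponentials that does not depend on their dimension.

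**1. Introduction.** When a decay curve is inverted numerically, the peaks of the computed spectrum are commonly read as separate physical components. This paper examines that reading for the estimate of Butler, Reeds and Dawson (1981), which is widely used in magnetic resonance (see Venkataramanan, Song and Hürlimann (2002)). We treat (a) exact data with arbitrary smoothing, and (b) noisy data with the smoothing chosen by their rule.

**1.1. Bumps and peaks.** Let $D$ be a nondegenerate interval, and let $k=(k_1,\dots,k_N)$ have continuous components in $L^2(D)$. The data are

$$g=K\nu+\varepsilon,\qquad K\nu=\int_D k\,d\nu, \tag{1}$$

where $\nu$ is a nonnegative measure and $\varepsilon$ is the noise. We identify a function $f$ with the measure $f\,dx$. We call $\nu$ *$s$-atomic* if it is a sum of at most $s$ positive point masses.

For $\alpha>0$, let $f_\alpha$ minimize $\|Kf-g\|^2+\alpha\|f\|^2$ over $f\ge0$ in $L^2(D)$. Butler, Reeds and Dawson show that

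$$f_\alpha=\alpha^{-1}\max(0,u),\qquad u=k\cdot r,\qquad r=g-Kf_\alpha. \tag{2}$$

A *bump* of $f_\alpha$ is a connected component of its support. A *peak* is a local maximum at which $f_\alpha>0$, other than the right endpoint of $D$. One bump may carry several peaks. We write $\mathcal N(f_\alpha)$ for the larger of the two counts.

Those authors observe that a sign regular kernel allows at most $(N+1)/2$ bumps. They also invert data from a single point mass. This suggests our question: can the bound, which grows with the number of measurements, be replaced by the number of components in the source? Without the constraint it cannot (§4.3).

**1.2. Earlier work.** The closest results concern the Beurling lasso, in which the penalty is the total mass. Denoyelle, Duval and Peyré (2017) prove, under a nondegeneracy condition, that it returns exactly $s$ atoms for a cluster with spacing $\ell$. They require the penalty parameter to be small compared with $\ell^{2s-1}$, and the noise to be small compared with the parameter. Duval (2020) verifies nondegeneracy for the Laplace kernel. These are local theorems, for the regime in which all components are resolved. The upper bounds below hold whether or not the components are resolved, and they also apply to that method (§4.3).

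Morgenshtern and Candès (2016) and Eftekhari et al. (2021) prove stability of nonnegative recovery without counting peaks. Polyanskiy and Wu (2020) bound the number of atoms of the nonparametric maximum likelihood estimate of a Gaussian mixture with subgaussian mixing distribution. Their bound is logarithmic in the sample size and does not involve the true number of components.

The argument of §2 is an application of variation diminishing (Karlin (1968)). That principle was used to count modes by Silverman (1981), and to compare mixtures by Lindsay and Roeder (1997). The idea that such counts admit one-sided confidence statements is due to Donoho (1988). We have not found the bounds below in this literature.

**1.3. Plan of the argument.** The measure $\nu-f_\alpha$ is positive at no more than $s$ points, and this limits the oscillation of $u$. Section 2 carries this out for exact data. The main work is to make the argument stable when atoms nearly coincide or have very unequal masses. Section 3 does so for the Laplace kernel, with constants independent of $N$, of $s$ and of the source. Section 4 shows when all $s$ peaks appear. Two supporting estimates are proved in the appendices.

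**2. Exact data—arbitrary smoothing.** We call $k$ *strictly sign regular* if, for each $n\le N$, the determinants $\det[k_{i_p}(x_q)]$ with $i_1<\dots<i_n$ and $x_1<\dots<x_n$ are nonzero and have a common sign. In this section we assume:

(S) $k$ is continuously differentiable, and $k$ and $-k'$ are strictly sign regular with the same signs.

Condition (S) holds on $D\subset[0,\infty)$ for the Laplace kernel $k_i=w_ie^{-y_ix}$ and the Stieltjes kernel $k_i=w_i/(x+y_i)$, where $w_i>0$ and $0<y_1<\dots<y_N$. It implies that for $r\ne0$ the functions $u=k\cdot r$ and $u'$ each have at most $N-1$ zeros.

Fix $s\ge0$. We say that a function $\phi$ *alternates* if there are points $\xi_0<\dots<\xi_{2s}$ in $D$ with $(-1)^j\phi(\xi_j)>0$. We shall use three facts.

- If $\max(0,u)$ has more than $s$ bumps, then $u$ alternates.
- If $r\neq0$ and $u$ has more than $s$ local maxima other than the right endpoint, then $-u'$ alternates. Indeed, $-u'$ is positive just to the right of each such maximum, and negative just to the left of each one after the first.
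- Either alternation requires $N\ge2s+1$.

Let $\mathcal A_s$ be the set of vectors $K(\nu-\lambda)$, where $\nu$ is $s$-atomic and $\lambda$ is a nonnegative measure with $\int\|k\|\,d\lambda<\infty$. We call $v\in\mathcal A_s$ *generic* if

$$v=-v_0+v_1-v_2+\dots-v_{2s},\qquad v_j=K\lambda_j, \tag{3}$$

where the $\lambda_j$ are nonzero nonnegative measures on disjoint intervals $I_0<\dots<I_{2s}$, some of which may be points.

Generic vectors are dense in $\mathcal A_s$. To see this, move the atoms of $\nu$ slightly and add small ones, so that there are exactly $s$, all interior to $D$ and none an atom of $\lambda$. Then add a small mass to $\lambda$ in each of the $s+1$ remaining intervals.

LEMMA 1. *Assume* (S). *If $v\in\mathcal A_s$, then neither $k\cdot v$ nor $-k'\cdot v$ alternates.*

*Proof.* Let $h$ be $k$ or $-k'$, and suppose that $h\cdot v$ alternates at $\xi_0,\dots,\xi_{2s}$. Then $N\ge 2s+1$. Alternation is an open condition, so we may assume (3).

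Put $G_{ij}=h(\xi_i)\cdot v_j$. By (S), the Cauchy–Binet formula and multilinearity in the $\lambda_j$, every minor of $G$ is positive. Let $G^{(i)}$ be $G$ with row $i$ and column $0$ removed. Cramer's rule for the coefficient $-1$ of $v_0$ gives

$$-\det G=\sum_{i=0}^{2s}(-1)^i\,(h(\xi_i)\cdot v)\det G^{(i)}>0,$$

a contradiction. ∎

If $\varepsilon=0$, the residual $r=K(\nu-f_\alpha)$ belongs to $\mathcal A_s$. In view of (2), we have proved

THEOREM 1. *Assume* (S), *and let $g=K\nu$ with $\nu$ $s$-atomic. Then $\mathcal N(f_\alpha)\le s$ for every $\alpha>0$.*

**3. Noisy data.** From now on $D=[a,b]$ with $0\le a<b$, and

$$k_i(x)=w_ie^{-y_ix},\qquad w_i>0,\qquad 0<y_-\le y_1<\dots<y_N\le y_+,$$

where $y_-<y_+$. The weights and the sampling points are otherwise arbitrary. Put

$$\Lambda=(b-a)(y_+-y_-),\qquad \gamma=y_-/y_+,\qquad \kappa=e^{-\Lambda^2/4}.$$

We assume $N\ge2s+1$, since otherwise $\mathcal N(f_\alpha)\le s$ for all data. By *uniform sampling* we mean that $w_i=1$ and the $y_i$ are equally spaced from $y_-$ to $y_+$.

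**3.1. A deterministic bound.** For $\mathbf x=(x_1<\dots<x_n)$ in $D$, let $P_{\mathbf x}$ be the orthogonal projection onto the span of $k(x_1),\dots,k(x_n)$. The part of the noise that matters is measured by

$$\Xi(\varepsilon)=\sup_{x_0<\dots<x_{2s}}\|P_{\mathbf x}\varepsilon\|.$$

LEMMA 2. *Let $v\in\mathcal A_s$ and $\varepsilon\in R^N$.*

(a) *We have $|v\cdot\varepsilon|\le\kappa^{-1}\|v\|\,\Xi(\varepsilon)$.*

(b) *If $k\cdot(v+\varepsilon)$ alternates, then $\|v\|\le3\kappa^{-2}\,\Xi(\varepsilon)$.*

*Proof.* By density we may assume (3), keeping $\varepsilon$ fixed. Part (a) is then Theorem A2(b) of Appendix A.

For (b), put $r=v+\varepsilon$ and $\Xi=\Xi(\varepsilon)$. Let $k\cdot r$ alternate at $\xi_0,\dots,\xi_{2s}$, and choose zeros $z_j\in(\xi_{j-1},\xi_j)$ of it. Let $V$ be the span of $k(z_1),\dots,k(z_{2s})$. Let $e$ be the normalized component of $k(\xi_0)$ orthogonal to $V$. Then

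$$r\perp V,\qquad r\cdot e>0,\qquad \|P_V\varepsilon\|\le\Xi,\qquad |e\cdot\varepsilon|\le\Xi.$$

Let $W$ be the span of $v_1,\dots,v_{2s}$. By Theorem A2(a), $P_V$ maps $W$ bijectively onto $V$, and $\|P_Vp\|\ge\kappa\|p\|$ on $W$. (For $s=0$ both spaces are zero.) Hence there is a vector $q\in v_0+W$ orthogonal to $V$.

Consider the determinant of inner products of $k(\xi_0),k(z_1),\dots,k(z_{2s})$ with $v_0,\dots,v_{2s}$. Replacing $v_0$ by $q$ does not change it, so it equals

$$(k(\xi_0)\cdot q)\,\det[k(z_i)\cdot v_j]_{i,j=1}^{2s}.$$

Both determinants are positive, as in Lemma 1. Thus $e\cdot q>0$. The projection of $q$ onto $V\oplus Re$ is $(e\cdot q)e$, so Theorem A2(a) in dimension $2s+1$ gives $e\cdot q\ge\kappa\|q\|$.

Now write $v=p-q$ with $p\in W$. Since $r$ and $q$ are orthogonal to $V$, we have $P_Vp=-P_V\varepsilon$, whence $\|p\|\le\Xi/\kappa$. Since $r\cdot e>0$,

$$\kappa\|q\|\le e\cdot q\le e\cdot p+e\cdot\varepsilon\le\Xi/\kappa+\Xi.$$

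Adding the bounds for $p$ and $q$ proves (b). ∎

Peaks are handled by a change of weights. Let $B$ be the diagonal matrix with entries $(y_i/y_+)^{1/2}$. Then $Bk$ is again a weighted Laplace kernel, and

$$-k'\cdot r=y_+\,(Bk)\cdot(Br).$$

Let $\Xi_B$ be the functional $\Xi$ formed with $Bk$, and put

$$\Xi^*(\varepsilon)=\max\{\Xi(\varepsilon),\,\Xi_B(B\varepsilon)\}\le\|\varepsilon\|.$$

We apply Lemma 2(b) to both kernels and use $\|Bv\|\ge\gamma^{1/2}\|v\|$. The result is that, for $v\in\mathcal A_s$ and $u=k\cdot(v+\varepsilon)$,

$$u\text{ or }-u'\text{ alternates}\quad\Longrightarrow\quad\|v\|\le3\kappa^{-2}\gamma^{-1/2}\,\Xi^*(\varepsilon). \tag{4}$$

THEOREM 2. *Let $\theta=\frac14\gamma^{1/2}e^{-\Lambda^2/2}$. Let $g\in R^N$ and $\alpha>0$ be arbitrary. If some $s$-atomic measure $\nu$ satisfies*

$$\|g-K\nu\|<\theta\,\|g-Kf_\alpha\|,$$

*then $\mathcal N(f_\alpha)\le s$.*

*Proof.* Put $\varepsilon=g-K\nu$ and $v=K(\nu-f_\alpha)$, so that $r=v+\varepsilon$. If $\mathcal N(f_\alpha)>s$, then (4) gives $\|r\|\le\|v\|+\|\varepsilon\|\le\|\varepsilon\|/\theta$. ∎

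Thus every fit by $s$ positive exponentials that beats $f_\alpha$ by a fixed factor bounds its number of peaks by $s$. The factor depends only on the ranges of $x$ and $y$.

**3.2. Smoothing chosen from the data.** Let $S=\{Kf:f\ge0,\ f\in L^2\}$, and fix a level $d>0$. If $\operatorname{dist}(g,S)<d<\|g\|$, there is a unique $\alpha$ with $\|g-Kf_\alpha\|=d$, and the discrepancy rule returns $\hat f=f_\alpha$. If $\operatorname{dist}(g,S)<d$ and $\|g\|\le d$, it returns $\hat f=0$. In these two cases we say that the rule *succeeds*. Otherwise it selects no positive amount of smoothing, and we say that it *fails*.

The rule of Butler, Reeds and Dawson (1981, Theorem 4) is the case $d=\sigma\sqrt N$. Here the residual and the noise have nearly the same norm, so Theorem 2 does not apply. The sharper statement (4) does, and it yields our main result.

THEOREM 3. *Let $\nu$ be $s$-atomic, let the $\varepsilon_i$ be independent $N(0,\sigma^2)$ variables, and let $d>0$ be nonrandom. Let $F$ be the event that the rule succeeds and $\mathcal N(\hat f)>s$. There is an absolute constant $C_0$ such that, with*

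$$\beta=C_0\,\gamma^{-1}e^{\Lambda^2}\log(2+\Lambda)\,\frac{s+1}{\sqrt N},$$

*the following hold.*

(a) $\Pr(F)\le\beta$.

(b) $\Pr(\chi^2_N\ge d^2/\sigma^2)-\beta\le\Pr(\text{the rule fails})\le\Pr(\chi^2_N\ge d^2/\sigma^2)$.

(c) *The order $N^{-1/2}$ in* (a) *cannot be improved. For uniform sampling, $\nu=0$, $d=\sigma\sqrt N$ and each fixed $s$, we have $\liminf_{N\to\infty}\sqrt N\Pr(F)>0$.*

*Proof.* Put $A=15\gamma^{-1}\kappa^{-4}$, and consider the event

$$E=\{\,|d^2-\|\varepsilon\|^2|\le A\,\Xi^*(\varepsilon)^2\,\}.$$

We first bound its probability. The ratio $\rho=\Xi^*(\varepsilon)/\|\varepsilon\|$ depends only on the direction of $\varepsilon$, so it is independent of $\|\varepsilon\|$. If $A\rho^2\le\frac12$, then $E$ implies

$$|\log\|\varepsilon\|^2-\log d^2|\le2A\rho^2.$$

The density of $\log\chi_N^2$ is at most $(N/2)^{N/2}e^{-N/2}/\Gamma(N/2)\le\sqrt N/2$, by Stirling's inequality. Hence $\Pr(E\mid\rho)\le2A\rho^2\sqrt N$. This bound is trivially true when $A\rho^2>\frac12$. By independence, $\mathscr E\rho^2=\mathscr E\,\Xi^*(\varepsilon)^2/(N\sigma^2)$, where $\mathscr E$ denotes expectation. Theorem B1 now gives $\Pr(E)\le\beta$.

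(a) On $F$ we have $\hat f\ne0$. Thus $\|v+\varepsilon\|=d$, where $v=K(\nu-\hat f)$. By (4) and Lemma 2(a),

$$|d^2-\|\varepsilon\|^2|\le\|v\|^2+2|v\cdot\varepsilon|\le(9\kappa^{-4}\gamma^{-1}+6\kappa^{-3}\gamma^{-1/2})\,\Xi^*(\varepsilon)^2.$$

So $F\subset E$.

(b) For any $f\ge0$ and $v=K(\nu-f)$, Lemma 2(a) gives $\|v+\varepsilon\|^2\ge\|\varepsilon\|^2-\kappa^{-2}\Xi(\varepsilon)^2$. Also $K\nu$ lies in the closure of $S$. Therefore

$$\|\varepsilon\|^2-\kappa^{-2}\Xi(\varepsilon)^2\le\operatorname{dist}(g,S)^2\le\|\varepsilon\|^2.$$

Failure thus implies $\|\varepsilon\|\ge d$, and the converse holds outside $E$.

(c) Fix $\xi_0<\dots<\xi_{2s}$ in $D$, and let $e_j=k(\xi_j)/\|k(\xi_j)\|$. Suppose that

$$2\sigma\le(-1)^je_j\cdot\varepsilon\le3\sigma\quad(0\le j\le2s),\qquad 0<\|\varepsilon\|^2-d^2<\sigma^2. \tag{5}$$

Here $g=\varepsilon$, and $\operatorname{dist}(g,S)^2\le\|\varepsilon\|^2-(e_0\cdot\varepsilon)^2<d^2$. So the rule succeeds, with $\|r\|=d$. By (2), $r\cdot K\hat f=\int u\hat f\,dx\ge0$. Hence $\|K\hat f\|^2\le\|g\|^2-d^2<\sigma^2$. It follows that $(-1)^je_j\cdot r>0$ for all $j$, so $\hat f$ has at least $s+1$ bumps.

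As $N\to\infty$, the Gram matrix of the $e_j$ tends to a nonsingular matrix. The first condition in (5) therefore has probability bounded below. It also keeps the projection of $\varepsilon/\sigma$ onto the span of the $e_j$ bounded. Given that projection, the second condition asks a $\chi^2_{N-2s-1}$ variable to lie in a unit interval at bounded distance from $N$. By Stirling's formula, this has probability at least a positive constant times $N^{-1/2}$. ∎

If we report zero when the rule fails, then $\mathcal N(\hat f)$ is a lower confidence bound for the number of exponentials, at level $1-\beta$. No assumption on their separation or strength is needed. For fixed $s$ and large $N$, the choice $d=\sigma\sqrt N$ fails about half the time. Taking $d^2/\sigma^2$ to be the upper $p$-quantile of $\chi_N^2$ reduces this to at most $p$, and (a) is unaffected.

**4. Discussion and consequences.**

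**4.1. When all the peaks appear.** An upper bound on the count is useful only if it can be attained. The converse below uses the familiar device of testing against squared polynomials (compare Wu and Yang (2020) and Eftekhari et al. (2021)). We include a proof because we need its dependence on $s$.

THEOREM 4. *Assume uniform sampling, $s\ge1$ and $N\ge2s+1$. Let $\nu$ consist of $s$ masses, each at least $m$, at distance at least $\ell$ from one another and from $a$ and $b$. There is a constant $c>0$, depending only on $a,b,y_\pm$, such that every continuous $f\ge0$ with*

$$\|K(\nu-f)\|\le\sqrt N\,m\,(c\ell)^{2s}$$

*has at least $s$ peaks.*

*Proof.* Let $C\ge1$ denote constants depending only on $a,b,y_\pm$, and put $\eta=\|K(\nu-f)\|/\sqrt N$. Let $M=\lfloor N/(2s+1)\rfloor\ge N/(6s)$ and $h=M(y_2-y_1)$. Then $sh/(y_+-y_-)$ lies between $\frac16$ and $\frac12$. Define

$$z(x)=e^{-hx},\qquad R(x)=M^{-1}\sum_{i\le M}e^{-y_ix}.$$

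On $D$ we have $C^{-1}\le R\le1$, and the absolute values of the difference quotients of $z$ lie between $1/(Cs)$ and $C/s$.

For $0\le l\le2s$, the function $Rz^l$ is an average of $M$ distinct $k_i$. Let $Q$ be a monic polynomial in $z$ of degree at most $2s$, with zeros in $(0,1]$. The absolute values of its coefficients sum to at most $4^s$, so

$$\Big|\int RQ\,d(\nu-f)\Big|\le4^s(N/M)^{1/2}\eta\le C^s\eta. \tag{6}$$

Let $x_j$ be the atoms of $\nu$, let $J_j=[x_j-\ell/4,\,x_j+\ell/4]$, and let $J$ be the union of the $J_j$. Take $Q=\prod_j(z-z(x_j))^2$. For $x\notin J$, the $l$th nearest atom is at distance at least $l\ell/4$. Since $s!\ge(s/e)^s$, it follows that $Q\ge C^{-s}\ell^{2s}$ off $J$. By (6), $\int RQf\,dx\le C^s\eta$, and hence

$$\int_{D\setminus J}f\,dx\le C^s\ell^{-2s}\eta.$$

Next take $Q_j=Q/(z-z(x_j))^2$. In the same way, $Q_j(x_j)\ge C^{-s}\ell^{2s-2}$. On $J_j$ we have $Q_j\le C^sQ_j(x_j)$, and off $J_j$ we have $Q_j\le(Cs/\ell)^2Q$. Applying (6) to $Q_j$, we obtain

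$$C^sQ_j(x_j)\int_{J_j}f\,dx\ \ge\ \int_{J_j}RQ_jf\,dx\ \ge\ C^{-1}m\,Q_j(x_j)-C^s\ell^{-2}\eta.$$

Thus $\int_{J_j}f\,dx\ge C^{-s}m-C^s\ell^{-2s}\eta$.

If $c$ is small enough, each $J_j$ therefore carries more mass than all of $D\setminus J$. Each of the $s+1$ components of $D\setminus J$ is at least as long as $J_j$. So each component contains a point at which $f$ is below its maximum on every $J_j$. Between consecutive such points lies a peak. ∎

COROLLARY 1. *In the setting of Theorem 4, let the noise be as in Theorem 3. Let $N\to\infty$ with $a,b,y_\pm$ fixed, and suppose that*

$$d^2=\sigma^2(N+O(\sqrt N)),\qquad s=o(\sqrt N),\qquad \sigma N^{-1/4}=o(m(c\ell)^{2s}).$$

*Then, with probability tending to one, either the rule fails or $\hat f$ has exactly $s$ peaks.*

*Proof.* If the rule succeeds, then $v=K(\nu-\hat f)$ satisfies $\|v+\varepsilon\|\le d$. By Lemma 2(a),

$$\|v\|^2\le d^2-\|\varepsilon\|^2+2\kappa^{-1}\|v\|\,\Xi(\varepsilon).$$

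With Theorem B1 this gives $\|v\|=O_P(\sigma N^{1/4})$. Now apply Theorems 4 and 3(a). ∎

**4.2. General sources.** Theorem 2 also replaces the bound $(N+1)/2$ when the source is not atomic. The new bound is asymptotically exact.

COROLLARY 2. *Assume uniform sampling, with $a,b,y_\pm$ fixed, $d=\sigma\sqrt N$ and $N\ge\log(1/\sigma)$. Over all nonnegative measures $\nu$ of mass at most one and all $\varepsilon$ with $\|\varepsilon\|\le\theta d/2$, the largest number of peaks of $\hat f$ is*

$$(1+o(1))\,\frac{\log(1/\sigma)}{2\log\log(1/\sigma)}\qquad\text{as }\sigma\to0.$$

*Proof.* The rule succeeds because $\|\varepsilon\|<d$. Gaussian quadrature provides an $s$-atomic measure $\nu_s$ on $D$ with the same moments as $\nu$ through order $2s-1$. By Taylor's theorem,

$$\|K(\nu-\nu_s)\|\le2\sqrt N\,\frac{(y_+(b-a))^{2s}}{(2s)!}.$$

This is less than $\theta d/2$ for some $s$ of the stated size. Then either $\hat f=0$ or Theorem 2 applies to $\nu_s$.

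For the lower bound, take $\varepsilon=0$ and $s$ equally spaced masses, with $m=1/s$ and $\ell=(b-a)/(s+1)$. Theorem 4 applies if $\sigma\le m(c\ell)^{2s}$ and $N\ge2s+1$. Both conditions hold for some $s$ of the stated size. ∎

**4.3. The constraint and the smoothing term.** The constraint is essential. Let $g=k(x_1)$ come from a single point mass. As $\alpha\to0$, the unconstrained estimate tends to the function $f=k\cdot c$ with $Kf=g$. The measure $f\,dx-\delta_{x_1}$ annihilates a Chebyshev system of order $N$, so it has at least $N$ sign changes. Hence $f$ has at least $N-2$ sign changes, and so does the unconstrained estimate for small $\alpha$. The constrained estimate has at most one peak.

The particular smoothing term is not essential. Lemma 1 and (4) bound the number of local maxima of $u=k\cdot(g-K\lambda)$ in $[a,b)$ for any nonnegative measure $\lambda$ with $K\lambda\ne g$. Two other methods are therefore covered.

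- With the entropy penalty $\alpha\int(f\log f-f)\,dx$, the estimate is $e^{u/\alpha}$. Its peaks are local maxima of $u$.
- With the penalty $\alpha\lambda(D)$ of the positive Beurling lasso, the estimate is supported on the set where $u$ attains its maximum.

The proofs of Theorems 1, 2 and 3(a) thus bound the number of peaks of the first estimate, when it is nonconstant, and the number of atoms in $[a,b)$ of the second. In Theorem 3(a), the parameter is chosen to give residual norm $d$.

**4.4. Limitations.** Our bounds compare the estimate with sums of exponentials. They do not say that a broad unimodal source yields a unimodal estimate; Cover (2008) reports reproducible false peaks for such a source. The results with noise are proved only for the Laplace kernel on bounded ranges. Their constants deteriorate quickly with $\Lambda$, and for ranges of several decades they are not of numerical use. Finally, the exponent $2s$ in Theorem 4 does not improve on the exponent $2s-1$ known for the Beurling lasso.

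**Appendix A. Angles between spaces of exponentials.** We keep the setting of §3, and let $1\le n\le N$. Write $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$, and define the exterior product

$$\omega(\mathbf x)=(-1)^{n(n-1)/2}\,k(x_1)\wedge\dots\wedge k(x_n)/\Delta(\mathbf x).$$

Its coordinates are indexed by the $n$-element subsets $I$ of $\{1,\dots,N\}$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that

$$\omega_I(\mathbf x)=c_n\,\Delta(\mathbf y_I)\prod_{i\in I}w_i\int_{U(n)}\exp\big(-\operatorname{tr}(XUY_IU^*)\big)\,dU. \tag{A1}$$

Here $c_n^{-1}=\prod_{j<n}j!$, the matrices $X$ and $Y_I$ are diagonal with entries $\mathbf x$ and $\mathbf y_I$, and $dU$ is normalized Haar measure. (Gross and Richards (1989) use this formula in the study of total positivity.) Thus $\omega$ extends to a continuous symmetric function on $D^n$ with positive coordinates.

Recall that the absolute cosine between two exterior products is the product of the cosines of the principal angles between the corresponding subspaces.

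THEOREM A1. *For all $n\le N$ and all $\mathbf x,\mathbf z\in D^n$,*

$$\omega(\mathbf x)\cdot\omega(\mathbf z)\ge e^{-\Lambda^2/4}\,\|\omega(\mathbf x)\|\,\|\omega(\mathbf z)\|.$$

*Proof.* We first reduce to the case in which $\mathbf x$ and $\mathbf z$ are concentrated at opposite ends of $D$. Put

$$Z_n(\mathbf x,\mathbf z)=\omega(\mathbf x)\cdot\omega(\mathbf z)=\frac{\det[k(x_i)\cdot k(z_j)]}{\Delta(\mathbf x)\Delta(\mathbf z)}>0,$$

with $Z_0=1$ and $Z_{N+1}=0$. Fix tuples $\hat{\mathbf x},\hat{\mathbf z}$ of length $n-1$, and write $Z(p,q)=Z_n((\hat{\mathbf x},p),(\hat{\mathbf z},q))$. Sylvester's determinant identity, divided by the Vandermonde factors, reads

$$Z(p,q)Z(p',q')-Z(p,q')Z(p',q)=(p'-p)(q'-q)\,Z_{n-1}(\hat{\mathbf x},\hat{\mathbf z})\,Z_{n+1}\big((\hat{\mathbf x},p,p'),(\hat{\mathbf z},q,q')\big).$$

By continuity this holds also for coincident arguments. The right side is nonnegative when $p\le p'$ and $q\le q'$.

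Define

$$[\mathbf x,\mathbf x';\mathbf z,\mathbf z']=\log\frac{Z_n(\mathbf x,\mathbf z)\,Z_n(\mathbf x',\mathbf z')}{Z_n(\mathbf x,\mathbf z')\,Z_n(\mathbf x',\mathbf z)}.$$

The bracket is additive in each pair. For example, $[\mathbf x,\mathbf x';\cdot]+[\mathbf x',\mathbf x'';\cdot]=[\mathbf x,\mathbf x'';\cdot]$. Changing one coordinate at a time, we see that it is nonnegative whenever $\mathbf x\le\mathbf x'$ and $\mathbf z\le\mathbf z'$ coordinatewise.

Let $\mathbf a=(a,\dots,a)$ and $\mathbf b=(b,\dots,b)$, and put $\Gamma=[\mathbf a,\mathbf b;\mathbf a,\mathbf b]$. By additivity, every bracket whose two pairs are ordered lies between $0$ and $\Gamma$. If $\mathbf m$ is the coordinatewise minimum of $\mathbf x$ and $\mathbf z$, then

$$[\mathbf x,\mathbf z;\mathbf x,\mathbf z]=[\mathbf m,\mathbf x;\mathbf m,\mathbf x]+[\mathbf m,\mathbf z;\mathbf m,\mathbf z]-2[\mathbf m,\mathbf x;\mathbf m,\mathbf z]\le2\Gamma.$$

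The left side is $-2$ times the logarithm of the cosine between $\omega(\mathbf x)$ and $\omega(\mathbf z)$. That cosine is therefore at least $e^{-\Gamma}$.

It remains to bound $\Gamma$. By (A1) and the Cauchy–Binet formula, the value of $Z_n$ at $(p,\dots,p)$ and $(q,\dots,q)$ is $c_n^2H_n(p+q)$, where

$$H_n(t)=\det\Big[\sum_{l=1}^Nw_l^2\,y_l^{\,i+j}e^{-ty_l}\Big]_{i,j=0}^{n-1},\qquad H_0=1.$$

Hence

$$\Gamma=\log H_n(2a)-2\log H_n(a+b)+\log H_n(2b)\le(b-a)^2\sup_t(\log H_n)''(t).$$

Sylvester's identity for Hankel determinants (the Toda equation) gives $(\log H_n)''=H_{n+1}H_{n-1}/H_n^2$. The ratio $H_{n+1}/H_n$ is the minimum of $\sum_lw_l^2e^{-ty_l}\pi(y_l)^2$ over monic polynomials $\pi$ of degree $n$. Multiplying the minimizer of degree $n-1$ by $y-(y_-+y_+)/2$, we find

$$\frac{H_{n+1}}{H_n}\le\frac{(y_+-y_-)^2}{4}\,\frac{H_n}{H_{n-1}}.$$

Thus $\Gamma\le\Lambda^2/4$. ∎

We now pass from point masses to measures.

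THEOREM A2. *Let $\lambda_1,\dots,\lambda_n$ be nonzero finite nonnegative measures on disjoint intervals $I_1<\dots<I_n$ in $D$, where $n\le N$. Let $W$ be the span of the $K\lambda_j$. Then $\dim W=n$, and for every $p\in W$:*

(a) *$\|P_{\mathbf x}p\|\ge\kappa\|p\|$ for all $\mathbf x=(x_1<\dots<x_n)$;*

(b) *$|p\cdot\varepsilon|\le\kappa^{-1}\|p\|\sup_{\mathbf x}\|P_{\mathbf x}\varepsilon\|$ for all $\varepsilon\in R^N$, the supremum being over such $n$-tuples.*

*Proof.* Up to sign, $K\lambda_1\wedge\dots\wedge K\lambda_n$ equals $\Omega=\int\omega(\mathbf z)\,d\mu(\mathbf z)$, where $d\mu=\Delta(\mathbf z)\,d\lambda_1\cdots d\lambda_n$ is a nonzero positive measure. Put $L=\int\|\omega\|\,d\mu$. Theorem A1 gives

$$\Omega\cdot\omega(\mathbf x)\ge\kappa L\,\|\omega(\mathbf x)\|,\qquad\text{and hence}\qquad\kappa L\le\|\Omega\|\le L.$$

So $\Omega\ne0$, and the cosine between $\Omega$ and $\omega(\mathbf x)$ is at least $\kappa$. Each principal cosine is at least as large as the product of all of them, which proves (a).

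For (b), let $\iota$ denote the interior product with $\varepsilon$. If $\zeta$ is the exterior product of a basis of a subspace $V$, then $\|\iota\zeta\|=\|\zeta\|\,\|P_V\varepsilon\|$. Therefore

$$\|\Omega\|\,\|P_W\varepsilon\|=\|\iota\Omega\|\le\int\|\iota\omega\|\,d\mu\le L\sup_{\mathbf x}\|P_{\mathbf x}\varepsilon\|.$$

Since $L\le\|\Omega\|/\kappa$, this proves (b). ∎

**Appendix B. The size of the projected noise.** The following estimate plays the role that local entropy bounds play for finite mixtures (Gassiat and van Handel (2014)).

THEOREM B1. *In the setting of §3, let the $\varepsilon_i$ be independent $N(0,\sigma^2)$ variables, and let $n=2s+1\le N$. Then, for an absolute constant $C$,*

$$\mathscr E\,\Xi^*(\varepsilon)^2\le C\sigma^2n\log(2+\Lambda).$$

*Proof.* Let $\mathcal U$ be the set of unit vectors in the ranges of the $P_{\mathbf x}$. Then $\Xi(\varepsilon)=\sup_{p\in\mathcal U}p\cdot\varepsilon$. We estimate the covering numbers of $\mathcal U$.

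For $0<\eta\le1$, divide $D$ into $M=\lceil n\Lambda/\eta\rceil$ equal cells. Classify increasing $n$-tuples by the number of their entries in each cell. The number of classes is at most

$$\binom{M+n-1}{n}\le\big(e(1+\Lambda/\eta)\big)^n.$$

If $\mathbf x$ and $\mathbf z$ are in the same class, then $|x_j-z_j|\le(b-a)/M$ for every $j$. The diagonal entries of $UY_IU^*$ lie in $[y_-,y_+]$. So the exponents in (A1) for $\mathbf x$ and $\mathbf z$ differ by a constant independent of $I$ and $U$, with an error of at most $n\Lambda/(2M)\le\eta/2$.

After multiplication by a common constant, all the ratios $\omega_I(\mathbf x)/\omega_I(\mathbf z)$ thus lie in $[e^{-\eta/2},e^{\eta/2}]$. The sine of the angle between $\omega(\mathbf x)$ and $\omega(\mathbf z)$ is then at most $e^{\eta/2}-1\le\eta$. The same bound holds for the sine of every principal angle.

Choose one tuple in each class, and an $\eta$-net of at most $(3/\eta)^n$ points in the unit ball of its subspace. We conclude that $\mathcal U$ is covered by at most $(3e(1+\Lambda)/\eta^2)^n$ balls of radius $2\eta$.

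The entropy bound of Dudley (1967) states that the expected supremum of $p\cdot\varepsilon$ is at most a constant times $\sigma$ times the integral of the square root of the logarithm of the covering number. It gives

$$\mathscr E\,\Xi(\varepsilon)\le C\sigma\,(n\log(2+\Lambda))^{1/2}.$$

Since $\Xi$ is $1$-Lipschitz, the Gaussian Poincaré inequality bounds its variance by $\sigma^2$. The same argument applies to $\Xi_B(B\varepsilon)$, because $Bk$ is a kernel of the same type and $\|B\|\le1$. ∎
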